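\documentclass{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\among}{\textsc{Among}}

\title{Totally Unimodular Conjunctions of Among Constraints:
Filtering a Branch in Almost-Linear Time after Preprocessing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Dalmau showed that a conjunction of $m$ among constraints over $n$ boolean variables has a
complete flow-based domain filtering algorithm when its scopes form a network hypergraph.
That algorithm costs $O(n(n+m))$ down a branch of the search tree. We enlarge the class and
lower the cost. For every totally unimodular hypergraph, after a polynomial-time preprocessing
that depends only on the hypergraph, domain consistency can be maintained down a whole branch
(without backtracking) in deterministic total time $(n+m)^{1+o(1)}$. The result extends to larger
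domains when the boolean encoding is totally unimodular. More generally, we maintain the
feasibility and the implicit equalities of any preprocessed totally unimodular system whose
polynomially bounded integer bounds are tightened online. The proof makes known dynamic
data structures for graphs work together across Seymour's decomposition.
\end{abstract}

\section{Introduction}

A propagation-based solver spends much of its time removing values that cannot take part in
any solution of some constraint. When all such values are removed, the constraint is said to be
{\em domain consistent}. The solver restores this property after every decision, so a filtering
algorithm is judged both by the cost of one call and by its total cost {\em down a branch} of the
search tree, where the lists of feasible values only shrink.

An among constraint \cite{BC94} bounds the number of variables of a given set that take a value
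in a given range. Conjunctions of among constraints (CACs) express \textsc{AllDiff}, \textsc{GCC},
\textsc{Sequence} and many other global constraints, and filtering them is NP-hard in general
\cite{Regin05}. Dalmau \cite{Dalmau17} unified the flow-based algorithms of
\cite{Regin94,Regin96,Maher08}, among others. He proved that a CAC with $n$ boolean variables and $m$
constraints whose scopes form a {\em network hypergraph} can be filtered with one maximum flow
computation, and in time $O(n(n+m))$ down a branch, once the network has been built.
For the larger class of totally unimodular hypergraphs he gave a method that solves $O(n)$
linear programs per call.

In this paper we show that, for {\em every} totally unimodular hypergraph, a {\em whole branch} can be
filtered in deterministic time $(n+m)^{1+o(1)}$ (Theorem~\ref{th:main} and
Corollary~\ref{co:main}). The role of the precomputed network is played by a decomposition of the
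hypergraph, which is found once, in polynomial time. The algorithm is online: it returns all
unsupported values before it sees the next decision. It does not support backtracking, and the
factor hidden in the $o(1)$ is far too large for present solvers.

By Seymour's theorem \cite{Seymour80}, a totally unimodular system is a tree of flow problems,
duals of flow problems, and pieces of constant size. A subtree acts on the rest through a constant
number of inequalities, but there are two obstacles to using this fact down a branch.
First, the right-hand sides of these inequalities include maximum flow values, and there are
conditional lower bounds against maintaining such values exactly \cite{Dahlgaard16}. We track each
one only to the precision that a dual solution asks for, and pay for recomputing it from a
potential function. Second, this loses a factor $(n+m)^{o(1)}$ at each level of the recursion, and
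the tree can be deep. We therefore treat many pieces at each level, and coordinate them in such
a way that the loss passed to the next level does not depend on their number.

Several earlier results are close to ours. The maximum flow algorithm of \cite{CKLPPS} makes
{\em one} call of Dalmau's algorithm almost linear, but a branch can have $n$ calls. For integral
formulations, one linear program per call is enough \cite{German17}. Truemper \cite{Truemper87}
used matroid decomposition to solve static flow problems. For graphs, dynamic interior point
methods \cite{BLS23} decide in almost-linear total time whether a flow of given cost exists under
arc insertions \cite{CKLMP24} or under arc deletions \cite{BCK24}. We use the data structures of
\cite{CKLMP24,BCK24}. We also borrow from these papers the descent by minimum-ratio steps, which
originates in \cite{CKLPPS}, the use of the dual when constraints are tightened, and the idea,
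applied there to strongly connected components, of reading combinatorial information from the
size of the iterates. A logarithmic potential similar to ours appears in \cite{Li26,LW26}, and our
lazy tracking is in the spirit of distributed threshold monitoring \cite{CMY08}. We know of no
published subquadratic bound down a branch for general totally unimodular systems.

The proofs concerning the decomposition and the data structure are in the appendices.

\section{Preliminaries}

A CAC $(V,D,L,\mathcal C)$ consists of a set $V$ of variables, a finite domain $D$, a list
$L(v)\subseteq D$ for each variable, and a set $\mathcal C$ of constraints
$\among(S,R,\mathit{min},\mathit{max})$. A {\em solution} gives each variable a value from its list
so that, for each constraint, the number of variables of the {\em scope} $S$ with a value in the
{\em range} $R$ lies between $\mathit{min}$ and $\mathit{max}$. A value is {\em supported} for a
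variable if some solution uses it. In {\em domain filtering down a branch}, values are removed
from the lists one at a time. At the start and after each removal, we must report the values that
have become unsupported, or stop and report that no solution is left.

If $D=\{0,1\}$ we may assume that all ranges are $\{1\}$. The {\em hypergraph} of the instance then has
the variables as nodes and the scopes as hyperedges. For other domains we use the hypergraph of the
{\em canonical booleanization} \cite{Dalmau17}. This instance has a boolean variable $(v,d)$ for each
$d\in L(v)$. Each constraint is replaced by one that counts the true pairs in $S\times R$, and for
each $v$ one more constraint requires exactly one pair $(v,d)$ to be true.

For a linear space $W\subseteq\R^E$ and integer vectors $l\le u$, let
\[P=\{x\in W\mid l\le x\le u\}.\]
An inequality is {\em tight} on a set if every point of the set satisfies it with equality.
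A {\em tightening} raises one $l_e$ or lowers one $u_e$ to another integer. We assume that $l\le u$
is preserved, since otherwise $P$ is visibly empty. We write $\one_T$ for the indicator vector
of $T$.

\section{Totally unimodular hypergraphs}\label{sec:tu}

A hypergraph is {\em totally unimodular} if all square submatrices of its hyperedge-node incidence
matrix $M$ have determinant $0$ or $\pm1$. A space $W\subseteq\R^E$ is {\em regular} if each nonzero
vector of minimal support is a multiple of a $\{0,\pm1\}$-vector. These $\{0,\pm1\}$-vectors are its
{\em signed circuits}. The regular spaces are the kernels of totally unimodular matrices, and they
have the following classical properties \cite{Tutte65,Schrijver86}.
\begin{itemize}
\item[(P1)] Every $x\in W$ has a {\em conformal decomposition} $x=\sum_j\mu_jC_j$, where $\mu_j>0$
and each $C_j$ is a signed circuit whose nonzero entries have the same sign as the corresponding
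entries of $x$. If $x$ is integral, the $\mu_j$ can be taken integral.
\item[(P2)] $W^\perp$ and the coordinate projections of $W$ are regular.
\item[(P3)] The vertices of $P$ are integral.
\item[(P4)] $W$ meets a nonempty box with real bounds if and only if, for every signed circuit
$y$ of $W^\perp$, the maximum of $y^Tx$ over the box is nonnegative. (This is Farkas' lemma
together with (P1).)
\end{itemize}

For a boolean CAC with a totally unimodular hypergraph, take the regular space
$W=\{(x,Mx)\mid x\in\R^V\}$. Bound $x$ by the lists, and $Mx$ by the numbers $\mathit{min}$ and
$\mathit{max}$. By (P3), the instance has a solution if and only if $P\neq\emptyset$. In that case, if
$L(v)=\{0,1\}$, the value $1$ is unsupported for $v$ exactly when $x_v\ge0$ is tight on $P$, and the
value $0$ exactly when $x_v\le1$ is tight. So our task is to maintain the tight bounds of $P$ under
tightenings.

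\begin{example}\label{ex:paths}
The circulations of a digraph form its {\em cycle space}, whose orthogonal complement is its
{\em cut space}. In a network hypergraph, the hyperedges are arcs of an oriented tree and the nodes
are directed paths. Here $W$ is the cycle space of the tree with one return arc added for each path.
If instead the nodes are the arcs and the hyperedges are directed paths, then $W$ is the cut space
of the tree with one shortcut arc added for each path.
\end{example}

Call a space {\em basic} if it is a cycle space, a cut space, or a regular space with $O(1)$
coordinates. A {\em decomposition} is a tree $\mathcal T$ with a basic space $W_t\subseteq\R^{E_t}$,
called a {\em piece}, at each node $t$. The sets $E_t$ of nonadjacent nodes are disjoint. For adjacent
nodes, the {\em interface} $T=E_t\cap E_{t'}$ has $0$, $1$ or $3$ elements. In the last case $T$ is
called a {\em triangle}, and we require $\one_T$ to belong to both pieces. Elements that lie in no
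interface are {\em proper}.

A {\em cluster} $X$ is a subtree of $\mathcal T$, and its {\em size} is $|X|=\sum_{t\in X}(1+|E_t|)$.
We write $E(X)$ for its proper elements and $\partial X$ for the union of the interfaces of the edges
leaving it. A {\em lift} of $X$ is a vector on $\bigcup_{t\in X}E_t$ whose restriction to each
$E_t$ lies in $W_t$. Let $\overline W_X$ and $W_X$ be the projections of the set of lifts onto
$E(X)\cup\partial X$ and onto $E(X)$. We say that $\mathcal T$ is a decomposition of
$W_{\mathcal T}$. The next two lemmas put standard matroid theory in the form we need. They are
proved in Appendix~A.

\begin{lemma}\label{le:lift}
The spaces $\overline W_X$ and $W_X$ are regular. Every vector $x$ in either of them extends to a lift
whose entries are at most $\|x\|_1$ in absolute value, and which is integral if $x$ is.
\end{lemma}

\begin{lemma}\label{le:decomposition}
Given a totally unimodular matrix with column set $E$, one can compute in polynomial time a
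decomposition of its kernel of size $O(|E|)$.
\end{lemma}

We make one adjustment. For each piece $W_t$ and each interface element $e\in E_t$, we add to $E_t$
a new proper element $e'$, the {\em twin} of $e$, with bounds $l_{e'}=u_{e'}=0$, and we add the generator
$\one_{\{e,e'\}}$ to $W_t$. This adds a parallel arc in a cycle space and subdivides an arc in a cut
space. The pieces remain basic, $P$ only gains zero coordinates, and the size at most doubles.
From now on the twins are present and $N=|\mathcal T|$.

We assume that the bounds have absolute value at most $U=N^{O(1)}$, and we fix a power of two
$B=N^{O(1)}$ with $B\ge10^6N^2(U+1)$.

\section{Summarizing a cluster}\label{sec:cluster}

All clusters in this section have at most two leaving edges, so that $|\partial X|\le6$. Let $P_X$ be
the set of vectors of $W_X$ that satisfy the bounds of $E(X)$.

A vector $a\in\mathbb Z^{\partial X}$ is {\em determined} if $a^Tx|_{\partial X}$, as a function of a lift
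$x$, depends only on $x|_{E(X)}$. It then defines a linear function $a(\cdot)$ on $W_X$. By
Lemma~\ref{le:lift}, this function is integral on integral vectors and $|a(x)|\le\|a\|_1\|x\|_1$.
We only use vectors with $\|a\|_1\le6\cdot3^6$. Hence $|a(x)|\le B$ on $P_X$ and, if $P_X\neq\emptyset$,
\[h_X(a)=\max\{a(x)\mid x\in P_X\}\]
is an integer. Let $A(X)$ be the set of nonzero vectors in $\{0,\pm1\}^{\partial X}$ that sum to zero on
each triangle, and let $A^*(X)$ be the set of its determined members. Since $\one_T$ is a lift for each
triangle $T\subseteq\partial X$, every nonzero determined $\{0,\pm1\}$-vector belongs to $A^*(X)$.

The first lemma says that these fewer than $3^6$ vectors summarize the cluster.

\begin{lemma}\label{le:extend}
Let $P_X\ne\emptyset$ and $\eta\ge0$. If $z\in\R^{\partial X}$ satisfies $a^Tz\le h_X(a)+\eta$ for all
$a\in A^*(X)$, then $z$ extends to a lift that violates no bound by more than $\eta$.
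\end{lemma}
\begin{proof}
We apply (P4) to $\overline W_X$, with $\partial X$ fixed to $z$ and the other bounds relaxed by $\eta$.
Write a signed circuit of $\overline W_X^\perp$ as $y$ on $E(X)$ and $-a$ on $\partial X$. Then $a$ is
determined and $a(x)=y^Tx$. Also $y\neq0$, because a nonzero entry on $\partial X$ forces one on its
twin. So the maximum in (P4) is at least $h_X(a)+\eta\|y\|_1-a^Tz\ge0$. \qed
\end{proof}

The next two lemmas let us draw exact conclusions from approximate solutions.

\begin{lemma}\label{le:near}
If $\bar x\in W_X$ violates no bound by more than $\eta<1/N$, then some $x\in P_X$ satisfies
$\|x-\bar x\|_1\le N^2\eta$.
\end{lemma}
\begin{proof}
Each maximum in (P4) is an integer and is at least $-N\eta>-1$, so $P_X\neq\emptyset$. Let $x\in P_X$
minimize $\|x-\bar x\|_1$, and decompose $\bar x-x=\sum_j\mu_jC_j$ conformally. Any move from $x$ along
$C_j$ leaves $P_X$. So $C_j$ uses an element $e$ such that $x_e$ is at a bound and $\bar x_e$ is beyond
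it. The circuits that use such an $e$ have total weight $|\bar x_e-x_e|\le\eta$. Hence
$\sum_j\mu_j\le N\eta$. \qed
\end{proof}

For a determined $a$ and an integer $\theta\in[-B,B]$, define
\[Q(X,a,\theta)=\{x\in P_X\mid a(x)\ge\theta\}.\]

\begin{lemma}\label{le:gap}
Let $Q=Q(X,a,\theta)\neq\emptyset$, and let $\varphi$ be an affine function that takes values in
$\{0,1,\dots,2B\}$ at the vertices of $P_X$. If $\varphi$ vanishes on $Q$, then
$\varphi(x)\le2B\max\{0,\theta-a(x)\}$ on $P_X$. Otherwise $\varphi(x)\ge1/(2B+1)$ for some $x\in Q$.
\end{lemma}
\begin{proof}
If $h_X(a)=\theta$, then $Q$ is a face of $P_X$, every vertex outside it has $\theta-a(x)\ge1$, and both
claims follow by checking vertices. Otherwise some $x^*\in P_X$ has $a(x^*)\ge\theta+1$, and
$(x+2Bx^*)/(2B+1)\in Q$ for every vertex $x$. So either $\varphi$ vanishes on all of $P_X$, or it reaches
$1/(2B+1)$ on $Q$. \qed
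\end{proof}

Tight bounds inside a subcluster can be found without looking outside it, provided we know which
inequalities of its summary are tight.

\begin{lemma}\label{le:face}
Let $Q=Q(X,a,\theta)\neq\emptyset$ and let $Y\subseteq X$ be a cluster with
$\partial Y\cap\partial X=\emptyset$. Let $J$ be the set of $a'\in A^*(Y)$ such that $a'(x)\le h_Y(a')$
is tight on $Q$. Then a bound of an element of $E(Y)$ is tight on $Q$ if and only if it is tight on
\[Q_Y=Q\Bigl(Y,\ \sum_{a'\in J}a',\ \sum_{a'\in J}h_Y(a')\Bigr).\]
\end{lemma}
\begin{proof}
Points of $Q$ restrict to points of $Q_Y$, which gives one direction. For the other, let $x'$ be a
lift of a point of $Q_Y$ that satisfies the bound strictly. By averaging, there is a point of $Q$ with
$a'(\cdot)<h_Y(a')$ for all $a'\in A^*(Y)\setminus J$. Let $x$ be a lift of it, and let $z,z'$ be the
restrictions of $x,x'$ to $\partial Y$. For small $\varepsilon>0$, Lemma~\ref{le:extend} with $\eta=0$
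extends $z+\varepsilon(z-z')$ to a lift $x''$ of $Y$ within the bounds. The lift
$(x''+\varepsilon x')/(1+\varepsilon)$ equals $z$ on $\partial Y$ and satisfies our bound strictly.
Substituting it into $x$ gives a point of $Q$. \qed
\end{proof}

Finally, we need a standard way of cutting a tree.

\begin{lemma}\label{le:core}
For every integer $k\ge2$, a cluster $X$ has a set $K$ of $O(k)$ nodes, containing the nodes incident
with edges leaving $X$, such that every component of $X-K$ has size at most $|X|/k$ and at most
two leaving edges. Fewer than $|K|$ components have two.
\end{lemma}
\begin{proof}
Root $X$ and traverse it bottom-up. Whenever the remaining subtree of a node has size above $|X|/k$,
mark the node and cut the subtree off. Fewer than $k$ nodes are marked. Add the at most two required
nodes and close the set under lowest common ancestors, which at most doubles it. Each component
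now has at most one neighbour in $K$ above it and at most one below it. The components with two
neighbours are the edges of a forest on $K$. \qed
\end{proof}

We call $K$ the {\em core} of $X$, and the components of $X-K$ its {\em children}.

\section{A decomposition-based algorithm}\label{sec:alg}

The graph data structures that we use (Theorem~\ref{th:ds} in Appendix~B) have an overhead
$\alpha=\exp(O(\log^cN))$ for a constant $c<1$. We set
\[c'=\frac{1+c}2,\qquad k=\lceil\exp(\log^{c'}N)\rceil,\qquad
\gamma=\frac1{1024\alpha},\qquad\delta=B^{-5}.\]
The {\em preprocessing} computes the decomposition, applies Lemma~\ref{le:core} recursively starting
from $\mathcal T$, and finds the sets $A^*(X)$ by linear algebra. It takes polynomial time and does
not look at the bounds.

A {\em run} on $(X,a,\theta)$ starts from the current bounds and then receives tightenings of elements
of $E(X)$. At the start and after each tightening, it must {\em fail} (and stop) if $Q=Q(X,a,\theta)$ is
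empty, and otherwise report the bounds that have become tight on $Q$. Our goal is a run on
$(\mathcal T,0,0)$. We now construct a run on $(X,a,\theta)$ from runs on the children of $X$.

\subsection{The system of the core}

Let $Z\subseteq\R^F$ be the direct sum of the pieces of the core $K$, where $F$ is the disjoint union
of their sets $E_t$. We impose on $z\in Z$ the following inequalities $a_i^Tz\le b_i$, called {\em rows}.
\begin{enumerate}
\item The two bounds of each proper element of $K$.
\item For each child $Y$ and each $a'\in A(Y)$, the row $a'^Tz|_{\partial Y}\le h_Y(a')$ if
$a'\in A^*(Y)$, and the row $a'^Tz|_{\partial Y}\le B$ otherwise. Rows of the first kind are called
{\em monitored}.
\item The rows $\pm(z_{e_1}-z_{e_2})\le0$ for the two copies $e_1,e_2$ of each element shared by two
pieces of $K$.
\item The rows $-a^Tz|_{\partial X}\le-\theta$ and $a^Tz|_{\partial X}\le B$.
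\item The rows $\pm z_e\le B$ for each $e\in F_0$. Here $F_0\subseteq F$ consists of $\partial X$, the
copies in item~3, and the sets $\partial Y$ of the children with two leaving edges.
\end{enumerate}
A row of type 2 has {\em weight} $w_i=|Y|$, and all other rows have weight $w_i=1$. The total weight $w$
is at most $10^3|X|\le B/4$. The rows come in {\em opposite} pairs, with opposite vectors $a_i$ and equal
weights. By Lemma~\ref{le:lift},
\begin{equation}\label{eq:sound}
\text{each $x\in Q$ has a lift that induces a vector $z\in Z$ satisfying all rows.}
\end{equation}
If row $i$ is monitored or of type 1, its slack $b_i-a_i^Tz$ is a function $\varphi_i(x)$ of the proper
coordinates alone, and Lemma~\ref{le:gap} applies to $\varphi_i$.

The run does not know the current $b_i$ of a monitored row. It keeps a nonincreasing integer estimate
$\hat b_i$ with $b_i\le\hat b_i\le B$. For all other rows $\hat b_i=b_i$.

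\subsection{The potential}

A vector $p$ indexed by the rows is {\em balanced} if $\sum_ip_ia_i\in Z^\perp$. The run keeps a balanced
vector $p>0$, initially $p_i=w_i/B$, and decreases the potential
\[\Phi=\sum_i\bigl((\hat b_i+\delta)p_i-w_i\ln p_i\bigr).\]
Lowering an estimate also decreases $\Phi$. The vector $p$ is changed by the following data structure,
constructed in Appendix~B. Its running time depends on $k$, but the quality of its steps does not.

\begin{lemma}\label{le:step}
There is a deterministic data structure that stores $p$, keeps explicit numbers $s_i$ with
$|s_i-w_i/p_i|\le\gamma s_i$, and allows the $\hat b_i$ to be lowered. Let $g_i=\hat b_i+\delta-s_i$.
As long as all $s_i\ge B^{-8}$, a {\em call} to it has one of two outcomes.
\begin{itemize}
\item {\em Certificate.} It leaves $p$ and $s$ unchanged, and guarantees that some $z\in Z$ satisfies
$|g_i-a_i^Tz|\le s_i/4$ for all $i$.
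\item {\em Step.} It adds to $p$ a balanced $\Delta$ with $\sum_is_i|\Delta_i|\le\gamma$ and
$g^T\Delta\le-4\gamma^2$.
\end{itemize}
Initialization takes time $k^{O(1)}|X|$. Every operation takes amortized time $k^{O(1)}$ and lists the
$s_i$ that it changes.
\end{lemma}

\begin{lemma}\label{le:potential}
A step keeps $p$ positive, decreases $\Phi$ by at least $\gamma^2$, and satisfies
$\sum_iw_i|\ln(1+\Delta_i/p_i)|\le4\gamma$. While $Q\ne\emptyset$, the total decrease of $\Phi$ is at most
$8w\ln B$, and all $s_i\ge B^{-8}$.
\end{lemma}
\begin{proof}
Put $t_i=\Delta_i/p_i$. Then $\sum_iw_i|t_i|\le(1+\gamma)\gamma$, which gives positivity and the bound
on the logarithms. Since $w_i\ge1$ and $-\ln(1+t)\le-t+t^2$ for $|t|\le1/2$, the change of $\Phi$ is at
most
\[g^T\Delta+\gamma\sum_is_i|\Delta_i|+\Bigl(\sum_iw_i|t_i|\Bigr)^2\le-4\gamma^2+\gamma^2+2\gamma^2.\]
Initially $\Phi\le2w\ln B$. If $Q\neq\emptyset$, take $z$ from (\ref{eq:sound}). Then
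$\sum_i\hat b_ip_i\ge\sum_ip_ia_i^Tz=0$, so $\Phi\ge\sum_i(\delta p_i-w_i\ln p_i)$. The $i$th term is
smallest at $p_i=w_i/\delta$, where it is at least $-6w_i\ln B$. This bounds the total decrease. It also
shows that each term is at most $8w\ln B$, which forces $p_i<B^7$ and hence $s_i\ge B^{-8}$. \qed
\end{proof}

\subsection{The run}

To {\em read} the monitored row $i$ given by $Y$ and $a'$, we compute $h_Y(a')$ by binary search, using
$O(\log N)$ fresh runs on $Y$ that are discarded at once. We then set $\hat b_i=h_Y(a')$, record
$\sigma_i=s_i$, and start a run on
\[\bigl(Y,\ a',\ \max\{-B,\lceil\hat b_i-\sigma_i/8\rceil\}\bigr).\]
This run is the {\em alarm} of the row, and it replaces the previous one. Until the alarm fails,
$b_i\ge\hat b_i-\sigma_i/8$. When it fails, either $P_Y=\emptyset$ or $b_i<\hat b_i-\sigma_i/8$.

Each child $Y$ also has one {\em face run}, initially on $(Y,0,0)$.

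At the start, we set the estimates of the monitored rows to $B$ and read these rows. When a bound in
the core is tightened, we lower its $\hat b_i$. When a bound in a child is tightened, we pass the
tightening to the face run and the alarms of that child, and read the rows whose alarms fail.
In all three cases we continue as follows.
\begin{enumerate}
\item[(A)] While some monitored row has $s_i\notin[\sigma_i/2,2\sigma_i]$, read it.
\item[(B)] Call the data structure. If it makes a step, go back to (A).
\item[(C)] {\em Flag} the monitored rows and the rows of type 1 that have $s_i\le6B^{-3}$. If a child
$Y$ has a newly flagged row, restart its face run on $(Y,\sum a_i,\sum\hat b_i)$, where the sums range
over the flagged rows of $Y$. Report the newly flagged rows of type~1 and the new bounds reported
by the face runs.
\end{enumerate}
We keep a counter, which gains $\gamma^2$ for each step and $w_i/32$ for each failed alarm of a row
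$i$. The run fails as soon as a face run fails, a reading finds $P_Y=\emptyset$, the counter exceeds
$8w\ln B$, or some $s_i$ drops below $B^{-8}$.

\begin{lemma}\label{le:rest}
Whenever (C) is reached, $Q\neq\emptyset$. Moreover, a row $i$ that is monitored or of type~1 is tight
on $Q$ if and only if $s_i\le6B^{-3}$, and in that case $\hat b_i=b_i$.
\end{lemma}
\begin{proof}
The face runs have not failed, so all $P_Y$ are nonempty. The current alarms have not failed and
$\sigma_i\le2s_i$, so $\hat b_i-b_i\le s_i/4$ for every row. By integrality this gives the last claim.
It also shows that the vector $z$ of the certificate satisfies
\begin{equation}\label{eq:slack}
s_i/2\ \le\ b_i+\delta-a_i^Tz\ \le\ \hat b_i+\delta-a_i^Tz\ \le\ 5s_i/4 .
\end{equation}
In particular, $z$ violates no row by more than $\delta$. Extend $z$ into each child by
Lemma~\ref{le:extend}. The two copies of an element shared by pieces of $K$ differ by at most $\delta$.
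Make them equal by adding a multiple of $\one_{\{e,e'\}}$ in one of the pieces, which moves the twin by
at most $\delta$. We obtain a lift of a vector $\bar x\in W_X$ that violates no bound by more than
$2\delta$, with $a(\bar x)\ge\theta-\delta$ and $\varphi_i(\bar x)\ge s_i/2-2\delta$. By
Lemma~\ref{le:near} and the choice of $B$, some $x\in P_X$ has
\[a(x)\ge\theta-B\delta,\qquad\varphi_i(x)\ge s_i/2-B\delta.\]
Since $h_X(a)$ is an integer, $h_X(a)\ge\theta$, and so $Q\ne\emptyset$. If row $i$ is tight on $Q$, then
Lemma~\ref{le:gap} gives $\varphi_i(x)\le2B^2\delta$, and hence $s_i\le6B^{-3}$.

If it is not tight, Lemma~\ref{le:gap} and (\ref{eq:sound}) give a vector $z'\in Z$ that satisfies all
rows and has slack at least $1/(2B+1)$ in row $i$. Since $p$ is balanced, (\ref{eq:slack}) yields
\[\frac{p_i}{2B+1}\le\sum_jp_j(\hat b_j+\delta-a_j^Tz')=\sum_jp_j(\hat b_j+\delta-a_j^Tz)\le2w.\]
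Hence $s_i\ge1/(2p_i)\ge1/(3B^2)>6B^{-3}$. \qed
\end{proof}

\begin{lemma}\label{le:run}
If the runs on the children are correct, then so is the run on $(X,a,\theta)$. If it receives $q$
tightenings, it spends time $k^{O(1)}(|X|+q)$ outside the runs on the children. The sum of $|Y|$ over
all runs that it starts on children $Y$ is $O(\alpha\log^2N)\,|X|$.
\end{lemma}
\begin{proof}
We begin with the cost. The counter allows $O(w\log N/\gamma^2)$ steps. Charge $w_i$ for each reading
of row $i$. The initial readings cost at most $w$, and the counter limits those caused by alarms to
$O(w\log N)$. Before a reading in (A), $p_i$ has changed by a factor of at least $3/2$ since the previous
reading of the row. By Lemma~\ref{le:potential}, these readings cost $O(\gamma)$ per step, and so
$O(\alpha w\log N)$ in total. Each reading starts $O(\log N)$ runs on a child of size $w_i$, and each
child has at most $3^6$ successive face runs. This proves the last claim. There are at most $q+1$
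certificates, and (A) and (C) need only inspect rows whose $s_i$ has changed since they were last
inspected. So the time bound follows from Lemma~\ref{le:step}.

If $Q$ is empty, then (C) cannot be reached, by Lemma~\ref{le:rest}, and so the run fails.
Assume now that $Q\ne\emptyset$. Then every $P_Y$ is nonempty. The set $Q$ only shrinks, so a flagged row
remains tight and keeps its right-hand side. Thus the points of $Q$ restrict to points of the sets
handled by the face runs, and no face run fails. When an alarm fails, $p$ is as it was at the last
visit to (C), so $p_i\ge w_i/(4\sigma_i)$. The ensuing reading lowers $\Phi$ by at least
$p_i\sigma_i/8\ge w_i/32$. Hence the counter is at most the total decrease of $\Phi$, and
Lemma~\ref{le:potential} excludes the other two causes of failure.

Finally, by Lemma~\ref{le:rest}, after (C) the flagged rows are exactly the tight ones among those
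considered. So the face run of each child $Y$ handles the set $Q_Y$ of Lemma~\ref{le:face}, and
the reported bounds are exactly those that are tight on $Q$. \qed
\end{proof}

The recursion has depth at most $\log_kN\le\log^{1-c'}N$. By Lemma~\ref{le:run}, the runs started at
depth $j$ have total size $N\cdot O(\alpha\log^2N)^j$. A run passes a tightening to at most $3^6$ runs,
so each tightening reaches at most $3^{6j}$ runs at depth $j$. Since $c+(1-c')=c'$, the factors
$O(\alpha\log^2N)^j$, $3^{6j}$ and $k^{O(1)}$ are all $\exp(O(\log^{c'}N))$. Together with
Lemma~\ref{le:decomposition}, this gives:

\begin{theorem}\label{th:main}
There is a constant $c'<1$ with the following property. Let $W\subseteq\R^E$ be the kernel of a given
totally unimodular matrix. After a polynomial-time preprocessing of the matrix alone, a deterministic
algorithm accepts integer bounds of absolute value $|E|^{O(1)}$, followed by an online sequence of $q$
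tightenings. At the start and after each tightening, it either reports that
$P=\{x\in W\mid l\le x\le u\}$ is empty and stops, or reports all bounds that have become tight on $P$.
Its total time after the preprocessing is $(|E|+q)\exp(O(\log^{c'}|E|))$.
\end{theorem}

In a boolean CAC we have $|E|=n+m$, and a branch makes at most $n$ tightenings. Applying the
translation of Section~\ref{sec:tu} to the instance, or to its canonical booleanization, we obtain:

\begin{corollary}\label{co:main}
Let $(V,D,L,\mathcal C)$ be a CAC whose hypergraph is totally unimodular. After a polynomial-time
preprocessing of the hypergraph, domain filtering down a branch can be done deterministically in
total time $(n+m)^{1+o(1)}$, where $n=\sum_{v\in V}|L(v)|$ and $m=|\mathcal C|+|V|$.
\end{corollary}

The numbers $\mathit{min}$ and $\mathit{max}$ of the constraints may also be tightened along the branch,
at an additional cost of $(n+m)^{o(1)}$ each.

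\section{Some applications}

Corollary~\ref{co:main} applies to the boolean encodings of all the families that \cite{Dalmau17} solves
by flows. There the flow network is already a decomposition, with a single piece. We describe two
families that lie outside that framework, and then the limit of ours.

\subsection{Sequence constraints on a tree}

Suppose that decisions are planned over a tree of scenarios, with a variable on each arc, and that
among constraints with a common range $R$ are imposed on directed paths. For instance, one may bound
the number of night shifts in any seven consecutive days of any scenario. When the tree is a path,
this includes the \textsc{Sequence} constraint. As in \cite{Maher08}, encode each variable by a boolean
that says whether its value lies in $R$. By Example~\ref{ex:paths}, $W$ is a cut space, so
Corollary~\ref{co:main} applies to the encoding.

This hypergraph need not be a network hypergraph. Take a path $u_0,u_1,u_2$, attach three leaves to
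$u_2$, and constrain all directed paths. The graph of Example~\ref{ex:paths} then contains $K_{3,3}$.
By Whitney's planarity criterion \cite{Oxley11}, its cut space is not a cycle space.

\subsection{Nested conjunctions}

Let $H_1$ and $H_2$ be totally unimodular hypergraphs with disjoint node sets, let $v$ be a node of
$H_1$, and let $h$ be a nonempty hyperedge of $H_2$. Replace $v$ by the nodes of $h$ in every hyperedge
of $H_1$, and add the hyperedges of $H_2$. This models a count from one subproblem being used as a
quantity in another. The new incidence matrix is a $2$-sum, and hence totally unimodular
\cite[Sect.~19.4]{Schrijver86}. So Corollary~\ref{co:main} allows network hypergraphs and the hypergraphs
of the previous subsection to be nested to any depth. The new matrix contains both original ones as
submatrices, so in general neither it nor its transpose is a network matrix.

\subsection{The limit of the linear relaxation}

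It is classical that the relaxation $P$ cannot serve a larger class of hypergraphs. If $M$ is not totally
unimodular, it has a nonsingular submatrix with an even number of ones in each row
\cite[Theorem~19.3]{Schrijver86}. Fix the variables outside this submatrix to $0$, require exactly half
of the remaining variables in each of its rows to be true, and give trivial bounds to the other rows.
The only point of $P$ then has coordinates equal to $1/2$, so $P\neq\emptyset$ although there is no
solution. Such hypergraphs may of course be tractable by other means.

\section*{Appendix A: Proofs of Section~\ref{sec:tu}}

\subsection*{Proof of Lemma~\ref{le:lift}}

We show, by induction on the number of nodes, that $\overline W_X$ is regular and that each of its
signed circuits has a $\{0,\pm1\}$-lift. For one node this is clear. Otherwise, split $X$ into $X_1$ and
$X_2$ at an edge with interface $T$.

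Let $x\in\overline W_X$ be nonzero with minimal support. It arises from vectors
$x^j\in\overline W_{X_j}$, $j=1,2$, with a common restriction $z$ to $T$. It suffices to find
$C^j\in\overline W_{X_j}$, each zero or a signed circuit, that agree on $T$, are supported in the union of
$T$ and the support of $x$, and are not both zero outside $T$. Indeed, they combine to a nonzero
$\{0,\pm1\}$-vector of $\overline W_X$ with a $\{0,\pm1\}$-lift, and by minimality $x$ is a multiple of it.

Define the {\em spread} of $z$ to be $0$, $|z|$ or $\max z-\min z$, according as $|T|$ is $0$, $1$ or
$3$. Choose $x^1,x^2$ with minimum spread. If $T$ is a triangle, we may add the same multiple of $\one_T$
to both. So if the spread is zero we may assume $z=0$. We then take a circuit from a conformal
decomposition of a nonzero $x^j$, and zero on the other side.

If the spread is positive, then after negating $x$, reordering $T$ and shifting as needed, either
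$z=(z_1)$ with $z_1>0$, or $z=(z_1,z_2,0)$ with $z_1>z_2\ge0$. In a conformal decomposition of $x^j$, the
circuits that use the first element of $T$ have total weight $z_1$, and those that use the second, if
there is one, have total weight $z_2$. Hence one of the circuits, $C^j$, restricts to $(1)$ or $(1,0,0)$
on $T$. If $C^1$ and $C^2$ both vanished outside $T$, subtracting a small multiple of them would lower
the spread. This completes the induction.

By (P2), $W_X$ is regular too. Each signed circuit $C$ of $W_X$ is the projection of one of
$\overline W_X$: decompose a preimage conformally and take a circuit with nonzero projection. So $C$ also
has a $\{0,\pm1\}$-lift. Finally, decompose a vector $x$ of either space as in (P1) and lift each circuit.
The claim follows from $\sum_j\mu_j\le\|x\|_1$. \qed

\subsection*{Proof of Lemma~\ref{le:decomposition}}

The supports of the signed circuits of a regular space are the circuits of a regular, and hence binary,
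matroid. Its {\em cycles} (disjoint unions of circuits) are the reductions modulo $2$ of the integral
vectors of the space. Two regular spaces with the same matroid differ only by sign changes of
coordinates, which can be found in polynomial time (Camion's theorem, see \cite{Oxley11,Schrijver86}).
The {\em sum} of two binary matroids with common elements $T$ has as cycles the symmetric differences
of pairs of cycles that agree on $T$.

We use Seymour's theorem in the form due to Dinitz and Kortsarz \cite{DK14}, as stated in
\cite[Theorem~2]{FGLS}. {\em For every regular matroid one can compute in polynomial time a tree of
matroids, each graphic, cographic, or obtained from $R_{10}$ by deleting elements and adding parallel
ones, with the following properties. Only adjacent matroids share elements. They share nothing, one
element, or a common circuit of size three. The given matroid is obtained by summing along the edges
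in any order.}

A piece derived from $R_{10}$ has no circuit of size three. We split off each of its parallel classes as
a graphic piece joined through one element, so that at most ten elements remain. We represent each
matroid by a basic space. The interfaces are disjoint, so we can change signs to put $\one_T$ in both
pieces of every triangle $T$. This gives a decomposition $\mathcal T$.

The matroid of $\overline W_X$ is the sum of those of $\overline W_{X_1}$ and $\overline W_{X_2}$. Indeed,
an integral vector of $\overline W_X$ has an integral lift, which reduces modulo $2$ to two cycles that
agree on $T$. Conversely, take two such cycles. Adding $T$ to both if necessary, we may assume that they
contain at most one element of $T$. They are supports of $\{0,\pm1\}$-vectors of the two spaces, and these
vectors agree on $T$ after negating one of them if needed. So $W_{\mathcal T}$ has the given matroid, and
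after sign changes of proper elements it is the given space.

It remains to reduce the size. Consider a leaf with no proper element. Its piece is a regular subspace of
$\R^T$, spanned by unit vectors and, if $|T|=3$, by $\one_T$. (For a plane containing $\one_T$, the normal
is a difference of two unit vectors.) Merging the leaf into its neighbour therefore deletes or contracts
each element of $T$ there, and the neighbour remains basic. Two adjacent nodes of degree two with no
proper elements can be merged into one piece with at most six elements. When neither operation applies,
there are at most $|E|$ leaves and $O(|E|)$ nodes. Each edge contributes at most six to the size, so the
size is $O(|E|)$. \qed

\section*{Appendix B: Proof of Lemma~\ref{le:step}}

\subsection*{The data structures for graphs}

We use the minimum-ratio cycle structure of \cite[Section~3]{CKLMP24} and the minimum-ratio cut
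structure of \cite[Definition~5.2 and Theorem~5.4]{BCK24}, stated here in a common notation.

\begin{theorem}[\cite{CKLMP24,BCK24}]\label{th:ds}
There is a constant $c<1$ with the following property. Let $\mathcal Y$ be the cycle space or the cut
space of a digraph with $r$ arcs. Each arc has a length $\ell_e>0$ and a gradient $\tilde g_e$, all numbers
have polylogarithmically many bits, and $0<\varepsilon<1$. For some $\alpha=\exp(O(\log^cr))$, there is a
deterministic data structure, initialized in time $O(\alpha r)$, that stores a vector $f\in\mathcal Y$
and supports the following operations in amortized time $O(\alpha/\varepsilon)$.
\begin{enumerate}
\item Update the length and gradient of an arc.
\item Designate an integral $C\in\mathcal Y$, and return $\tilde g^TC$ and a positive
$\Lambda\ge\sum_e\ell_e|C_e|$ such that
\[\frac{\tilde g^TC}{\Lambda}\le\frac1\alpha\cdot\frac{\tilde g^Ty}{\sum_e\ell_e|y_e|}
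\qquad\text{for all nonzero }y\in\mathcal Y.\]
The designation lasts until the next update.
\item Given $0<\mu\le1/\Lambda$, add $\mu C$ to $f$, and list a set of arcs that contains every $e$ for
which $\ell_ef_e$ has moved by at least $\varepsilon$ since $e$ was last updated or listed.
\item Return $f_e$ or $C_e$ for a given arc $e$.
\end{enumerate}
\end{theorem}

In \cite{BCK24}, $f$ is stored as a vertex potential and the gradient is given on vertices, so that an arc
gradient contributes to its two ends. The query for $C_e$ is our only addition to the interfaces. It is
a dynamic-tree query, because the cut is one side of an edge of a maintained tree, and the cycle is
given by a few arcs and a few paths in a maintained forest, in which each arc has few copies.
We rebuild a structure after every $r$ operations, and pad small graphs to $k$ arcs so that
$\log N$ is polylogarithmic in $r$.

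The space $Z^\perp$ is the direct sum of the spaces $W_t^\perp$, $t\in K$. We use Theorem~\ref{th:ds} on each
summand, or enumerate signed circuits if the summand has constant size. The minimum ratio in a direct
sum is attained in one summand. So taking the best answer implements the four operations for
$Z^\perp$, with the same $\alpha$ and an extra factor $O(k)$ in time. We keep $\rho=k^{O(1)}$ separate
{\em copies} of this structure, with $\varepsilon=\gamma/(8\rho)$. The number $\rho$ is fixed below.

\subsection*{Blocks}

The set $F_0$ has $O(k)$ elements. The rest of $F$ is partitioned into {\em blocks}: the single proper
elements, and the nonempty interfaces of children with one leaving edge. A block $\{e\}$ carries two
rows, with vectors $\pm\one_{\{e\}}$. A triangle carries six, with vectors
$\one_{\{e_1\}}-\one_{\{e_2\}}$. The remaining $O(k)$ rows are supported in $F_0$, and we call them
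{\em global}.

In a singleton block we {\em select} the row with the smaller $s_i$. In a triangle we view the rows as
edges of length $s_i$ on three vertices, and select a minimum spanning tree. The common end of its two
edges is the {\em hub}. A selected row $i$ has exactly one coordinate $e(i)$ in its support that is not a
hub. Let $\tau_i=\pm1$ be its entry there. Two facts follow.
\begin{itemize}
\item[(S1)] The vector $a_i$ of an unselected row of a block is a signed sum of at most two selected
vectors $a_j$, each with $s_j\le s_i$.
\item[(S2)] Outside $F_0$, each $y\in Z^\perp$ equals $\sum_{i\text{ selected}}\tau_iy_{e(i)}a_i$, because
$y$ sums to zero on every triangle.
\end{itemize}
In every copy, the coordinate $e(i)$ has length $s_i$ and gradient $\tau_ig_i$. Hubs have length
$\ell_0=B^{-9}$ and gradient $0$. The coordinates in $F_0$ have length $\ell_0$, and their gradient is a
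vector $\lambda\in\R^{F_0}$ that we vary. The gradient of $y\in Z^\perp$ is thus
\[G(y)+\lambda^Ty|_{F_0},\qquad\text{where }G(y)=\sum_{i\text{ selected}}\tau_ig_iy_{e(i)}.\]

\subsection*{Answering a call}

We look for a balanced $\Delta$ with
\begin{equation}\label{eq:target}
\sum_is_i|\Delta_i|\le\gamma/2,\qquad g^T\Delta\le-\frac{\gamma}{128\alpha}=-8\gamma^2,
\end{equation}
which leaves room for rounding. We use the first of the following cases that applies.

\paragraph{Case 1: some $s_i>8B$.}
Let $j$ be the opposite row. Then $g_i+g_j\le2B+2\delta-s_i-s_j\le-(s_i+s_j)/2$. So increasing $p_i$ and
$p_j$ by a suitable common amount achieves (\ref{eq:target}). Entries of $p$ decrease only in the other
cases, and then by at most a fraction $2\gamma$. Hence $s_i\le16B$ at all times.

\paragraph{Case 2: some relation $a_i=\sum_j\pm a_j$ from (S1) has $|g_i-\sum_j\pm g_j|>s_i/8$.}
The relation, or its negative, is a balanced vector $\Delta$ with $\sum_js_j|\Delta_j|\le3s_i$ and
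$g^T\Delta<-s_i/8$. A multiple of it achieves (\ref{eq:target}).

\paragraph{Case 3: otherwise.}
We search for $\lambda$ by the ellipsoid method \cite{GLS88}. A candidate $\lambda$ is {\em accepted} if it
passes two tests. The first is that
\begin{equation}\label{eq:test1}
|g_i-a_i^T\lambda|\le s_i/8\qquad\text{for all global rows }i.
\end{equation}
If this holds, we load $\lambda$ into a copy not yet used in this call, obtain $C$ and $\Lambda$, and test
whether
\begin{equation}\label{eq:test2}
G(C)+\lambda^TC|_{F_0}\ge-\Lambda/(32\alpha).
\end{equation}

Suppose that $\lambda$ is accepted. Then every nonzero vector of $Z^\perp$ has ratio at least $-1/32$. By
(P4), some $z\in Z$ has $|z_e-\tilde g_e|\le\ell_e/32$ for all $e$. Note that $\|a_i\|_1\ell_0\le s_i$ for
every row. Hence $|g_i-a_i^Tz|$ is at most $s_i/16$ for a selected row. For an unselected row of a block
it is at most $s_i/8+2s_i/16$, by (S1) and because Case~2 does not apply. For a global row it is at
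most $s_i/8+s_i/32$. We return a certificate.

Suppose instead that all candidates so far have been rejected. Let $(C_j,\Lambda_j)$ be the pairs
obtained, and consider the system
\begin{equation}\label{eq:system}
\begin{aligned}
|g_i-a_i^T\lambda|&\le s_i/16&&\text{for all global rows }i,\\
G(C_j)+\lambda^TC_j|_{F_0}&\ge-\Lambda_j/(64\alpha)&&\text{for all }j.
\end{aligned}
\end{equation}
Any solution $\lambda^*$ has $\|\lambda^*\|_\infty\le20B$, by the rows of type~5. Since
$\ell_0\|C_j|_{F_0}\|_1\le\Lambda_j$, all points within $\ell_\infty$-distance $\xi=\ell_0/(128\alpha)$ of
$\lambda^*$ satisfy (\ref{eq:test1}), and satisfy (\ref{eq:test2}) for every pair $(C_j,\Lambda_j)$.

We start the ellipsoid method from a ball containing $[-21B,21B]^{F_0}$. Each candidate is the current
centre, rounded with error at most $\xi/2$, and we cut through the centre parallel to a violated
inequality. Such a cut keeps the cube of radius $\xi/2$ around any solution of (\ref{eq:system}). After
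$\rho=(k\log B)^{O(1)}=k^{O(1)}$ rejections, the ellipsoid has smaller volume than this cube. Then
(\ref{eq:system}) has no solution. (If $F_0=\emptyset$, one rejection shows this.)

By Farkas' lemma, a linear program of size $k^{O(1)}$ now gives numbers $\mu_j\ge0$, and real numbers
$\nu_i$ for the global rows, such that $\sum_j\mu_jC_j|_{F_0}=\sum_i\nu_ia_i$ and
\[\sum_j\mu_jG(C_j)+\sum_i\nu_ig_i<-\frac1{64\alpha}\Bigl(\sum_j\mu_j\Lambda_j+\sum_i|\nu_i|s_i\Bigr).\]
Scale them so that the expression in parentheses equals $\gamma/2$, and let $y=\sum_j\mu_jC_j\in Z^\perp$.
Put $\Delta_i=\tau_iy_{e(i)}$ on selected rows, $\Delta_i=\nu_i$ on global rows, and $\Delta_i=0$ elsewhere.
By (S2), $\sum_i\Delta_ia_i=y$. So $\Delta$ is balanced, and it satisfies (\ref{eq:target}). Each $C_j$ is
still designated in its own copy and $\mu_j\Lambda_j\le\gamma/2$, so we can add $\mu_jC_j$ there.

In every case we round the multipliers to multiples of a fixed power of two, with polylogarithmically many
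bits, before applying them. In Case~3 the rounding leaves a discrepancy on $F_0$, which we cancel exactly
with the rows of type~5. With enough bits, this changes both sums in (\ref{eq:target}) by less than
$\gamma^2$. The result is a step as required by Lemma~\ref{le:step}.

\subsection*{Maintaining the numbers $s_i$}

The entry $p_i$ of a selected row is stored as an explicit number plus $\tau_i$ times the total change of
$f_{e(i)}$, over all copies, since its block was last refreshed. All other entries are explicit.
To {\em refresh} a block, we make its entries explicit, set each $s_i$ to $w_i/p_i$ with relative error at
most $\gamma/4$, select its rows again, and update its coordinates in all copies. We also record whether its
rows fall under Case~1 or Case~2, so that a call finds these cases in constant time.

After a step has been completely applied, we refresh the blocks that have a coordinate listed by some
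copy, and any block that the step changed explicitly. We also refresh a block when one of its $\hat b_i$
is lowered. The numbers $s_i$ and $g_i$ of the global rows are recomputed on all these occasions.

Between two refreshes, $s_ip_i$ moves by less than $\rho\varepsilon=\gamma/8$. Since $w_i\ge1$, the
relative change of $p_i$ is at most $\gamma/7$, and so $|s_i-w_i/p_i|\le\gamma s_i$ holds after every
operation. A call or a refresh uses $k^{O(1)}$ operations of Theorem~\ref{th:ds} and $k^{O(1)}$ further
time. A step lists $k^{O(1)}$ coordinates in the amortized sense, and a refresh lists none. Building the
copies takes time $k^{O(1)}|X|$. This completes the proof. \qed

\end{document}
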